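\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\sr}{\mathsf{SR}}
\newcommand{\CAL}{\mathsf{CAL}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{A Short Proof of Near-optimal Swap Regret for Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Hu, Schneider and Wu that $\widetilde O(\sqrt T)$ expected swap regret is achievable in polynomial time against adaptive Lipschitz convex losses on $[0,1]$. The proof also sharpens their bound from $O(\sqrt T\log T)$ to $O(\sqrt{T\log T})$ and recovers their high-probability guarantee. The algorithm is a classical internal regret minimizer whose actions are intervals at many scales, with a small penalty added for each step down in scale. The analysis rests on one martingale identity and one lemma about a single convex function. It needs no minimax theorem, linear program, black-box expert algorithm, or martingale concentration inequality.
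\end{abstract}

\section{Introduction}

A learner has low swap regret if, in hindsight, it cannot gain much by replacing each of its actions with another according to a fixed rule. This guarantee underlies calibrated forecasting \citep{fv98} and convergence to correlated equilibrium \citep{hm00}. For predictions $p_1,\ldots,p_T\in[0,1]$ and losses $\ell_1,\ldots,\ell_T:[0,1]\to\R$, the swap regret is
\[
\sr(p_{1:T};\ell_{1:T}):=\sup_{\sigma:[0,1]\to[0,1]}\ \sum_{t=1}^T\big(\ell_t(p_t)-\ell_t(\sigma(p_t))\big).
\]

For Lipschitz convex losses, running a finite-action algorithm on a uniform grid gives $\widetilde O(T^{2/3})$ swap regret, and \citet{full-swap} asked whether $\widetilde O(\sqrt T)$ is possible. \citet*{hsw} answered with a polynomial-time algorithm whose expected swap regret is $O(\sqrt T\log T)$. They also noted an $\Omega(\sqrt T)$ lower bound.

Their proof, the only earlier one we know of, has several layers. It writes each loss as a mixture of V-shaped losses and assigns the mixture a width by solving a fixed-point equation between quantiles. The width selects a grid scale in a game where the adversary moves first. The minimax theorem, a linear program in each round, and the expert algorithm of \citet{clw21} then restore the order of play. Finally, Freedman's inequality and separate treatments of heavy and light bins bound the realized regret. We keep their idea of using many scales at once and show that the other layers can be dropped.

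\subsection{Our Contributions}

We work in the same model as \citet{hsw}.

\begin{problem}[Swap regret for convex losses]
\label{prob:main}
For $t=1,\ldots,T$:
\begin{enumerate}
\item the learner announces a distribution $\rho_t$ on $[0,1]$;
\item knowing $\rho_t$ and the past, the adversary picks and reveals a convex $1$-Lipschitz $\ell_t:[0,1]\to\R$;
\item the prediction $p_t$ is sampled from $\rho_t$.
\end{enumerate}
\end{problem}

\begin{theorem}
\label{thm:main}
For every $T\ge2$, there is a $\poly(T)$-time algorithm for Problem~\ref{prob:main} with
\[
\E[\sr(p_{1:T};\ell_{1:T})]=O\big(\sqrt{T\log T}\big).
\]
Given $\delta\in(0,1]$, the same algorithm with its one parameter retuned has swap regret $O\big(\sqrt{(T\log T)\log(e/\delta)}\big)$ with probability at least $1-\delta$.
\end{theorem}

The first claim is the main theorem of \citet{hsw}, improved by a factor of $\sqrt{\log T}$. The second is their high-probability bound, which they state for $\delta\le1/T$. In each round the algorithm solves one system of $O(\sqrt T)$ linear equations and evaluates $\ell_t$ at $O(1)$ points.

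\subsubsection{Implications for Calibration}

For a scoring function $S:[0,1]\times Y\to\R$ and outcomes $y_1,\ldots,y_T\in Y$, the calibration error $\CAL_S$ of \citet{hsw} is the swap regret for the losses $\ell_t=S(\cdot,y_t)$. Their application to elicitable properties therefore improves by the same factor.

\begin{corollary}
If $S(\cdot,y)$ is convex and $1$-Lipschitz for every $y$, as it is for the usual median and quantile scores, then a polynomial-time algorithm achieves $\E[\CAL_S]=O(\sqrt{T\log T})$.
\end{corollary}

\subsection{Technical Overview}

\paragraph{Intervals as Actions.}
Following the multi-scale binning idea of \citet{hsw}, we use grids at all scales from $1$ down to $\gamma\approx\sqrt{(\log T)/T}$. Our actions are the cells of these grids. Playing a cell means predicting its midpoint, and we charge the cell the average loss of its two endpoints. Convexity then makes regret visible locally. If the best prediction in hindsight is near a cell of length $r$, some nearby \emph{shorter} cell recovers half of that cell's regret. If it is far away, some nearby \emph{longer} cell recovers an $r$ fraction.

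\paragraph{Competing with Neighbors.}
It remains to control the gain from swapping a cell for a neighbor, which is a question about internal regret. We use the classical method of keeping a weight for each pair of actions and playing a stationary distribution \citep{fv99,hm00,cl03,bm07}. The weights follow the Prod update of \citet{cms07}, with multiple learning rates as in \citet{gse14}. With learning rate about $\gamma/r^2$, the gain over $n$ plays of a cell is at most a start-up cost of about $r^2/\gamma$ plus a second-order term $\gamma n$.

\paragraph{Penalizing Fine Scales.}
For a longer neighbor this bound must be divided by $r$, and $\gamma n/r$ is too large. The key step is to add a penalty of $\gamma$ per level to the loss of every cell. Moving to a longer neighbor now saves $\gamma$ in every round, which cancels the second-order term exactly. For a shorter neighbor the term only doubles. Each cell is left with regret about $r/\gamma+\gamma n$. The lengths at each level sum to $1$, so the total is about $(\log T)/\gamma+\gamma T$.

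\subsection{Related Work}

Appendix~\ref{sec:related} describes other closely related work.

\section{Preliminaries}

We use two standard facts. The first is
\begin{equation}
\label{eq:log}
\ln(1+x)\ge x-x^2\qquad\text{for }|x|\le1/2.
\end{equation}
Indeed, the difference of the two sides vanishes at $0$ and has derivative $x(1+2x)/(1+x)$. The second is that a finite irreducible Markov chain has a unique stationary distribution \citep[Chapter~1]{lp17}. We state it in terms of rates, which become transition probabilities after rescaling and adding self-loops.

\begin{lemma}
\label{lm:stationary}
Let $q(I,J)\ge0$ be given for all $I,J$ in a finite set, and suppose that the pairs with $q(I,J)>0$ form a strongly connected directed graph. Then the linear system
\[
\sum_I\pi(I)=1,\qquad \sum_J\pi(I)\,q(I,J)=\sum_J\pi(J)\,q(J,I)\quad\text{for every }I
\]
has a unique solution $\pi$, and $\pi\ge0$. We call $\pi$ the \emph{stationary distribution} of $q$.
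\end{lemma}

\section{Local Improvement for Convex Functions}

This section concerns a single convex function and involves no learning.

\begin{definition}
For an integer $j\ge0$, a \emph{cell} of level $j$ is an interval $I=[i8^{-j},(i+1)8^{-j}]$ with $i\in\{0,\ldots,8^j-1\}$. We write $\lev(I)=j$ and $|I|=8^{-j}$. A cell $J$ is a \emph{neighbor} of $I$ if their levels differ by exactly $1$ and $I\cup J$ has diameter at most $17|I|$. For $f:[0,1]\to\R$ and $I=[a,b]$, we write
\[
f[I]:=\frac{f(a)+f(b)}2.
\]
\end{definition}

The neighbor relation is not symmetric. All neighbors of $I$ lie in an interval of length $33|I|$, so there are $O(1)$ of them. If $f$ is $n$-Lipschitz and $J$ is a neighbor of $I$, then
\begin{equation}
\label{eq:lip}
\big|f[I]-f[J]\big|\le17n|I|.
\end{equation}
Note also that every closed subinterval of $[0,1]$ of length $2\cdot8^{-j}$ contains a cell of level $j$.

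\begin{lemma}
\label{lm:local}
Let $f:[0,1]\to\R$ be convex with minimum value $0$. Every cell $I$ has either
\begin{enumerate}
\item[(a)] a longer neighbor $J$ with $f[I]-f[J]\ge|I|\cdot f[I]$, or
\item[(b)] a shorter neighbor $J$ with $f[I]-f[J]\ge f[I]/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=[a,b]$ and $r=|I|$, and choose $s$ with $f(s)=0$.

Suppose that $s$ is at distance at least $16r$ from $I$. By symmetry we may assume $s\ge b+16r$. The interval $[b,b+16r]$ contains a cell $J=[a',b']$ of length $8r$, which is a neighbor of $I$. Whenever $x+r\le y\le s$, convexity gives
\[
f(y)\le\Big(1-\frac{y-x}{s-x}\Big)f(x)\le(1-r)f(x).
\]
Averaging this over $(x,y)=(a,a')$ and $(x,y)=(b,b')$ proves (a).

Otherwise, the convex hull of $I\cup\{s\}$ has length at most $17r$. It contains the interval $\{(3s+x)/4:x\in I\}$ of length $r/4$. That interval in turn contains a cell $J$ of length $r/8$, which is thus a neighbor of $I$. For every $x\in I$, convexity and $f\ge0$ give
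\[
f\Big(\frac{3s+x}4\Big)\le\frac{f(x)}4\le\frac{f(a)+f(b)}4=\frac{f[I]}2.
\]
This applies to both endpoints of $J$, proving (b).
\end{proof}

\section{Efficient Algorithm}

Fix an integer $k\ge0$, to be chosen later, and let $\gamma:=8^{-k}$. Let $\cC$ be the set of cells of level at most $k$. An \emph{edge} is a pair $(I,J)$ of cells in $\cC$ such that $J$ is a neighbor of $I$. For $I\in\cC$, define the learning rate and the penalized loss by
\[
\eta_I:=\frac{\gamma}{(18|I|)^2},\qquad c_t(I):=\ell_t[I]+\gamma\cdot\lev(I).
\]

\paragraph{Prediction Algorithm.}
Give each edge the initial weight $w_0(I,J):=|I|$. Pairs that are not edges always have weight $0$. In round $t=1,\ldots,T$:
\begin{enumerate}
\item Compute the stationary distribution $\pi_t$ on $\cC$ of the rates $q_t(I,J):=\eta_I\,w_{t-1}(I,J)$.
\item Predict the midpoint $p_t$ of a cell $I_t\sim\pi_t$. That is, $\rho_t$ is the law of this midpoint, and $I_t$ is drawn after the adversary picks $\ell_t$.
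\item For each edge $(I,J)$ with $I=I_t$, set
\[
w_t(I,J):=w_{t-1}(I,J)\Big(1+\eta_I\big(c_t(I)-c_t(J)\big)\Big).
\]
Leave all other weights unchanged.
\end{enumerate}

On every edge, \eqref{eq:lip} gives $|c_t(I)-c_t(J)|\le17|I|+\gamma\le18|I|$. Hence
\begin{equation}
\label{eq:step}
\eta_I\,|c_t(I)-c_t(J)|\le\frac1{18}\qquad\text{and}\qquad\eta_I\big(c_t(I)-c_t(J)\big)^2\le\gamma.
\end{equation}
In particular, edge weights stay positive. Each cell of level less than $k$ has edges to and from its eight subcells of the next level. The graph is therefore strongly connected, and Lemma~\ref{lm:stationary} applies in Step 1.

We prove Theorem~\ref{thm:main} using two lemmas. The first shows that the weights stay small, and the second shows that small weights certify small swap regret.

\begin{lemma}
\label{lm:martingale}
The total weight $W_t:=\sum_{I,J}w_t(I,J)$ satisfies $\E[W_T]=W_0=O(k+1)$.
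\end{lemma}

\begin{proof}
Conditioned on the past and on $\ell_t$, the expectation of $W_t-W_{t-1}$ is
\[
\sum_{I,J}\pi_t(I)q_t(I,J)\big(c_t(I)-c_t(J)\big)
=\sum_Ic_t(I)\sum_J\big(\pi_t(I)q_t(I,J)-\pi_t(J)q_t(J,I)\big)=0
\]
by stationarity. Each cell has $O(1)$ neighbors, and the lengths of the cells at each of the $k+1$ levels sum to $1$, so $W_0=O(k+1)$.
\end{proof}

Write $\ln_+x:=\max\{\ln x,0\}$, and define
\[
Z_I:=\sum_{J:\,(I,J)\text{ is an edge}}|I|\,\ln_+\frac{w_T(I,J)}{|I|},\qquad Z:=\sum_{I\in\cC}Z_I.
\]
Since $\ln_+x\le x$, we have $Z\le W_T$.

\begin{lemma}
\label{lm:regret}
On every run of the algorithm, $\sr(p_{1:T};\ell_{1:T})\le34\gamma T+648Z/\gamma$.
\end{lemma}

\begin{proof}
Fix $I\in\cC$. Let $T_I:=\{t:I_t=I\}$ and $n:=|T_I|$, and define
\[
f(x):=\sum_{t\in T_I}\ell_t(x)-\min_{s\in[0,1]}\sum_{t\in T_I}\ell_t(s).
\]
This function is convex and $n$-Lipschitz, with minimum value $0$. On the rounds in $T_I$, a swap function gains at most the value of $f$ at the midpoint of $I$, which is at most $f[I]$. It therefore suffices to prove the following bound and sum it over $I$:
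\begin{equation}
\label{eq:goal}
f[I]\le34\gamma n+648Z_I/\gamma.
\end{equation}

For every edge $(I,J)$, the update rule, \eqref{eq:log} and \eqref{eq:step} give
\[
\frac1{\eta_I}\ln\frac{w_T(I,J)}{|I|}
\ge\sum_{t\in T_I}\big(c_t(I)-c_t(J)-\gamma\big)
=f[I]-f[J]+\gamma n\big(\lev(I)-\lev(J)-1\big).
\]
Substituting $1/\eta_I=324|I|^2/\gamma$, we obtain
\begin{equation}
\label{eq:edge}
f[I]-f[J]\le\frac{324\,|I|\,Z_I}{\gamma}+
\begin{cases}
0,&\text{if $J$ is longer than $I$;}\\
2\gamma n,&\text{if $J$ is shorter than $I$.}
\end{cases}
\end{equation}
Now let $J$ be the neighbor given by Lemma~\ref{lm:local}.
\begin{itemize}
\item In case (a), $J\in\cC$, and dividing \eqref{eq:edge} by $|I|$ gives $f[I]\le324Z_I/\gamma$.
\item In case (b) with $J\in\cC$, doubling \eqref{eq:edge} and using $|I|\le1$ gives $f[I]\le648Z_I/\gamma+4\gamma n$.
\item In case (b) with $J\notin\cC$, we have $|I|=\gamma$, and doubling \eqref{eq:lip} gives $f[I]\le34\gamma n$.
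\end{itemize}
In each case \eqref{eq:goal} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g:=\sqrt{(\ln T)\ln(e/\delta)/T}$, where we take $\delta=1$ for the first claim. Both claimed bounds are then $O(gT)$. Let $k\ge0$ be the least integer with $\gamma=8^{-k}\le g$. If $g\ge1$, the trivial bound $\sr\le T$ suffices. Otherwise $g/8<\gamma\le g$, so $1/\gamma=O(\sqrt T)$ and $k+1=O(\log T)$.

\emph{Expected regret.} Since $Z\le W_T$, Lemmas~\ref{lm:martingale} and~\ref{lm:regret} give
\[
\E[\sr]\le34\gamma T+\frac{648W_0}{\gamma}=O\Big(gT+\frac{\log T}g\Big)=O\big(\sqrt{T\log T}\big).
\]

\emph{High probability.} Since $\ln_+x\le\ln(1/\delta)+\ln_+(\delta x)\le\ln(1/\delta)+\delta x$, we have $Z\le W_0\ln(1/\delta)+\delta W_T$. By Lemma~\ref{lm:martingale} and Markov's inequality, $\delta W_T\le W_0$ with probability at least $1-\delta$. On this event $Z\le W_0\ln(e/\delta)=O(g^2T)$, and Lemma~\ref{lm:regret} gives $\sr=O(gT)$.

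\emph{Running time.} There are $|\cC|=O(1/\gamma)=O(\sqrt T)$ cells, so Step 1 takes $O(T^{3/2})$ arithmetic operations by Gaussian elimination. Step 3 changes $O(1)$ weights using $O(1)$ values of $\ell_t$. If these values are rationals with $\poly(T)$ bits, then so are the weights, each being its initial value times at most $T$ such factors. The bit complexity is then polynomial as well.
\end{proof}

\appendix
\section{Related Work}
\label{sec:related}

\subsection{Swap Regret Minimization}
\citet{full-swap} also play a stationary distribution against convex losses, applying the reduction of \citet{bm07} to a single grid. The use of many grids is due to \citet{hsw}, and so is the shape of the final accounting: $O(\gamma)$ per round plus an equal overhead for each scale. In their proof the right scale is identified through the width of a distribution. Here the level penalty takes over that role, so no scale has to be identified.

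\subsection{Online Calibration}
\citet{hw24} and \citet{riv26} make forecasts that give low swap regret to many downstream agents at once, using multi-objective learning. \citet{oko26} studies swap regret against a hypothesis class for proper losses with binary outcomes. Like ours, that analysis updates weights on the realized predictions and cancels a second-order term against a negative drift. There the drift comes from properness of the loss, whereas here it is supplied by the penalty.

\end{document}
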